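\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\sltwo}{\mathfrak{sl}_2}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Number of Noether Conservation Laws\\ of a Regular Optimal Control Problem}
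\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many conservation laws Noether's theorem can produce for a regular optimal control problem. Consider a smooth problem with $n\ge2$ states and $m$ controls, near a point of a normal extremal where the strong Legendre condition holds and the linearized system is controllable, with $m$ independent inputs and locally constant controllability indices. Smooth quasi-invariance transformations, which may depend on the control, give at most $N=2n+3+\sum_k\binom{r_k}{2}$ linearly independent laws modulo constants, where $r_k$ is the number of indices equal to $k$. For every list of indices the values $N$ and $N-2$ occur, and $N-1$ does not. A problem with $N$ laws is locally equivalent to the minimum energy problem for multiple integrators or, when $n=m=2$, to a multiple of the variational problem for Cartan's chains on the three-sphere. Under analogous hypotheses the same bound is sharp for minimum-time problems with $n\ge m+2$ and $(n,m)\ne(3,1)$.
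\end{abstract}

\section{Introduction}

Noether's theorem \cite{Noether} attaches a first integral to each one-parameter symmetry of a variational problem. It was carried over to the optimal control problem
\begin{equation*}
\int_a^b L(t,x,u)\,dt\longrightarrow\min,\qquad \dot x=\varphi(t,x,u),\qquad x\in\R^n,\ u\in\R^m, \tag{$P$}
\end{equation*}
by van der Schaft \cite{vdS} and Sussmann \cite{Sussmann}, among others. In the version of Torres \cite{Torres}, the transformations may change time, depend on the control, and preserve the problem only up to an exact differential and up to first order in the parameters. A family with $r$ parameters then yields $r$ conservation laws. Such laws can be searched for by computer \cite{GT} and used to integrate the extremals \cite{RT}. We ask for the limit of the method: how large can $r$ be, and which problems have the most laws?

Answers are known for a single control. Gonz\'alez-L\'opez \cite{GL} found the sharp bounds for point symmetries of scalar Lagrangians of any order. Cartan \cite{Cartan} and Doubrov and Zelenko \cite{DZ1} bounded the symmetry algebras of rank two distributions, and Day and Zelenko \cite{DayZ} removed a genericity assumption from the latter result. For several controls, the Noether symmetries of the model equation $y^{(2k)}=0$, $y\in\R^m$, are computed in \cite{Ndogmo}. We know of no sharp bound, and no classification of the extreme cases, for general problems with several controls.

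Here we give both, locally and for smooth data, at points where the strong Legendre condition holds and the linearization is controllable with constant indices (Definition~\ref{d:reg}). For $n\ge2$, Theorem~\ref{t:main} gives the maximal number of laws for each list of controllability indices, all problems that attain it, and the next possible value. The most symmetric problems are linear-quadratic, with one exception up to scale: for $n=m=2$ the Lagrangian
\[
\frac{\dot x_1^2+\dot x_2^2}{1+x_1\dot x_2-x_2\dot x_1}
\]
has as many laws as the free particle. It is the Kropina metric whose geodesics are the chains of the CR sphere \cite{CMMM}. Theorem~\ref{t:time} treats minimum-time problems, that is, symmetries of the control system itself, and extends the bound of \cite{DZ1} to several controls. Proposition~\ref{p:generic} shows that the hypotheses hold on an open dense set for strongly accessible control-affine problems with independent control fields and $L_{uu}>0$.

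Our tool is the Jacobi curve of Agrachev and Gamkrelidze \cite{AG}. Its projective structure is due to Agrachev and Zelenko \cite{AZ}, its flag and orthogonal structure group to Zelenko and Li \cite{ZL}, and the general theory of flat curves and of their prolongations to Doubrov and Zelenko \cite{DZ2,DZ3}. Lemmas~\ref{l:ode} and~\ref{l:flat} belong to that theory, and we include short proofs. Weighted jets are used as in Tanaka \cite{Tanaka}, and the question of a gap is modelled on \cite{KT}.

\section{The Maximum Principle and Regular Points}

All functions are $C^\infty$, the control set is open, and all constructions are local. Put $H=\psi\cdot\varphi-L$. A \emph{Legendre point} is a point $\lambda=(t_0,x_0,u_0,\psi^0)$ at which
\[
H_u=0,\qquad H_{uu}<0,\qquad \rank\varphi_u=m .
\]
Near $\lambda$ the set $\cO=\{H_u=0\}$ is a graph $u=u(t,x,\psi)$, and $u_\psi=-H_{uu}^{-1}\varphi_u^T$ has rank $m$. The maximized Hamiltonian $\cH(t,x,\psi)=H|_\cO$ satisfies
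\[
\cH_\psi=\varphi,\qquad \cH_{\psi\psi}=\varphi_uu_\psi=-\varphi_uH_{uu}^{-1}\varphi_u^T\ge0 .
\]
The normal Pontryagin extremals are the integral curves of $\vec\cH=\partial_t+\cH_\psi\cdot\partial_x-\cH_x\cdot\partial_\psi$. They form a manifold $\cS$ of dimension $2n$, on which the values $(x,\psi)$ at any fixed time $t$ are coordinates. First integrals are functions on $\cS$. The form
\[
\theta=\psi\cdot dx-\cH\,dt=\psi\cdot(dx-\varphi\,dt)+L\,dt
\]
induces on $\cS$ the symplectic form $\omega=d\theta$.

The linearized system is described by the matrices $G_0=\varphi_u$, $G_{j+1}=\varphi_xG_j-\dot G_j$, where the dot is the derivative along extremals. Let $\rho_0=0$ and $\rho_j=\rank(G_0,\dots,G_{j-1})$.

In the minimum-time problem $L\,dt=dt$ is exact, and we always replace $L=1$ by $L=0$. Then $\psi\ne0$ and $\psi G_j=0$ for all $j$, so $\rho_n\le n-1$.

\begin{definition}\label{d:reg}
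Let $\rho_1,\dots,\rho_n$ be constant near a Legendre point. The point is \emph{regular} if $\rho_n=n$. For the minimum-time problem, it is \emph{time-regular} if $\rho_n=n-1$. In both cases we put
\[
r_k=2\rho_k-\rho_{k-1}-\rho_{k+1},\qquad \kappa=\sum_{k\ge1}\binom{r_k}{2},\qquad N=2n+3+\kappa .
\]
The \emph{indices} $k_1,\dots,k_m$ are the list in which $k$ appears $r_k$ times. Their sum is $\rho_n$.
\end{definition}

For $\gamma\in\cS$, let $\Lambda_\gamma(t)\subset T_\gamma\cS$ be the Lagrangian subspace of variations with $\delta x(t)=0$. This is the \emph{Jacobi curve} of $\gamma$. If a curve $a(t)\in T_\gamma\cS$ has time-$t$ coordinates $(\delta x(t),\delta\psi(t))$, then the $x$-coordinate of $\dot a(t)$ is
\[
\tfrac{d}{dt}\delta x-(\varphi_x+\varphi_uu_x)\,\delta x-\cH_{\psi\psi}\,\delta\psi .
\]
Two facts follow. First, for sections $a,b$ of $\Lambda=\Lambda_\gamma$,
\begin{equation}\label{e:B}
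B_t(a,b):=\omega(\dot a,b)=\cH_{\psi\psi}(a,b).
\end{equation}
Second, the derivatives of order at most $j$ of the sections of $\Lambda$ span the space $\Lambda^j(t)=\{\delta x\in\operatorname{im}(G_0,\dots,G_{j-1})\}$, of dimension $n+\rho_j$.

Since $B_t\neq0$, the map $(t,\gamma)\mapsto\Lambda_\gamma(t)$ embeds $\cO$ in the bundle of Lagrangian subspaces of $T\cS$. Given a second problem $(\tilde P)$, a local symplectomorphism $\cS\to\tilde\cS$ \emph{preserves the Jacobi curves} if its differential maps $\cO$ to $\tilde\cO$. Equivalently, it lifts to a local diffeomorphism $\Phi:\cO\to\tilde\cO$ that takes
\[
\cJ=\ker(dx-\varphi\,dt)=\operatorname{span}(\vec\cH,\partial_\psi)
\]
to $\tilde\cJ$.

\section{Quasi-Invariance and Noether Laws}

We use the definition of \cite{Torres}, for smooth local families and one parameter at a time.

\begin{definition}
Let $h^s(t,x,u)=(T,X,U)$, with $h^0$ the identity. Problem $(P)$ is \emph{quasi-invariant} under $h^s$ if there is a function $F(t,x,u,s)$ such that, along every smooth admissible pair,
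\[
(L\circ h^s)\frac{dT}{dt}=L+\frac{dF}{dt}+o(s),\qquad
(\varphi\circ h^s)\frac{dT}{dt}=\frac{dX}{dt}+o(s).
\]
\end{definition}

Let $\tau,\xi,\eta,f$ be the $s$-derivatives of $T,X,U,F$ at $s=0$. We call $(\tau,\xi,\eta)$ the generator. By \cite[Theorems 4.1 and 5.1]{Torres},
\begin{equation}\label{e:det}
\dot f=L_t\tau+L_x\xi+L_u\eta+L\dot\tau,\qquad
\dot\xi=\varphi_t\tau+\varphi_x\xi+\varphi_u\eta+\varphi\dot\tau ,
\end{equation}
and $C=\psi\cdot\xi-H\tau-f$ is a first integral on $\cO$. We call $C$ a \emph{Noether law}.

\begin{definition}
An \emph{equivalence} from $(P)$ to $(\tilde P)$ is a local diffeomorphism $h(t,x,u)=(T,X,U)$ together with a function $F(t,x,u)$ such that
\[
(\tilde L\circ h)\,dT\equiv L\,dt+dF,\qquad (\tilde\varphi\circ h)\,dT\equiv dX \pmod{dx-\varphi\,dt}.
\]
\end{definition}

\begin{remark}\label{r:point}
If $m\ge2$ and $\tilde\varphi_{\tilde u}$ is injective, then $T,X,F$ do not depend on $u$. Indeed, let $d_u$ be the differential in $u$. Differentiating $d_uX=(\tilde\varphi\circ h)\,d_uT$ gives $d_uU\wedge d_uT=0$. If $d_uT\ne0$, then $h_u$ has rank one, which is impossible.
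\end{remark}

\begin{lemma}\label{l:equiv}
Near Legendre points, a symplectomorphism that preserves the Jacobi curves induces an equivalence.
\end{lemma}

\begin{proof}
We have $[a\cdot\partial_\psi,\vec\cH]\equiv(\cH_{\psi\psi}a)\cdot\partial_x$ modulo $\cJ$. Hence the Cauchy characteristic space of $\cJ$ is $\{a\cdot\partial_\psi:u_\psi a=0\}$, the tangent space to the fibres of the submersion $\cO\to\{(t,x,u)\}$. The lift $\Phi$ therefore descends to a diffeomorphism $h$, which matches the systems $dx-\varphi\,dt$. Also $\Phi^*\tilde\theta=\theta+dF$ for some $F$. Both $\theta$ and $\Phi^*\tilde\theta$ vanish on the fibres, so $F=F(t,x,u)$. Restricting this identity to $\cJ$ gives the condition on $L$.
\end{proof}

\begin{theorem}\label{t:char}
For a germ $C$ at a Legendre point, the following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is a Noether law.
\item[(b)] $C$ is a first integral and, for some function $\tau$,
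\begin{equation}\label{e:hess}
C_{\psi\psi}=-\tau\,\cH_{\psi\psi}.
\end{equation}
\item[(c)] $C$ is a function on $\cS$ whose Hamiltonian flow preserves the Jacobi curves.
\item[(d)] $C$ is the Noether law of a local group of equivalences of $(P)$ with itself.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). The value of $\dot u$ in \eqref{e:det} is arbitrary, so $f_u=L\tau_u$ and $\xi_u=\varphi\tau_u$. The $u$-derivative of $\psi\cdot\xi-H\tau-f$ is then $-\tau H_u$, which vanishes on $\cO$. Hence $C_\psi=\xi-\varphi\tau$ and $C_{\psi\psi}=-\tau\varphi_uu_\psi$. This is (b).

The lifts to $\cO$ of the Hamiltonian field of a first integral $C$ are the fields $Z=C_\psi\cdot\partial_x-C_x\cdot\partial_\psi+\tau\vec\cH$. The bracket $[Z,\vec\cH]$ is a multiple of $\vec\cH$, and
\[
[a\cdot\partial_\psi,Z]\equiv\big((C_{\psi\psi}+\tau\cH_{\psi\psi})a\big)\cdot\partial_x\pmod{\cJ}.
\]
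So (b) and (c) are equivalent. If they hold, Lemma~\ref{l:equiv} turns the flow of $Z$ into a group of equivalences. The Lie derivative of $\theta$ along $Z$ is $d(\theta(Z)-C)$, so we may take $f=\theta(Z)-C$. This gives (d), which implies (a).
\end{proof}

By (c), the germs at $\lambda$ of Noether laws, modulo constants, form a Lie algebra $\fg$ of Hamiltonian fields on $\cS$. We put
\[
\nu=\dim\fg .
\]
If $C$ is constant, then \eqref{e:hess}, the formula for $C_\psi$ and \eqref{e:det} give $\tau=0$, $\xi=0$, $\eta=0$. Thus an $r$-parameter family whose generators have linearly independent germs satisfies $r\le\nu$.

\section{The Number of Conservation Laws}

\begin{theorem}\label{t:main}
Let $n\ge2$, and let $\lambda$ be a regular point of $(P)$ with indices $k_1,\dots,k_m$.
\begin{enumerate}
\item[(i)] $\nu\le N=2n+3+\kappa$.
\item[(ii)] If $\nu\ge N-1$, then $\nu=N$, and near $(t_0,x_0,u_0)$ problem $(P)$ is equivalent to
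\begin{equation*}
\int\sum_{i=1}^m u_i^2\,dt\longrightarrow\min,\qquad y_i^{(k_i)}=u_i, \tag{$P_0$}
\end{equation*}
or else $n=m=2$ and $(P)$ is equivalent, for some $\alpha>0$, to
\begin{equation*}
\int\frac{\alpha\,(u_1^2+u_2^2)}{1+x_1u_2-x_2u_1}\,dt\longrightarrow\min,\qquad \dot x=u. \tag{$P_\alpha$}
\end{equation*}
\item[(iii)] Problems $(P_0)$ and $(P_\alpha)$ have $\nu=N$. For every list of indices with sum at least two there is also a problem with $\nu=N-2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:time}
Let $\lambda$ be a time-regular point of a minimum-time problem, with $n\ge m+2$ and $(n,m)\ne(3,1)$. Then $\nu\le2n+3+\kappa$. Equality holds for the system
\begin{equation}\label{e:flatsys}
y_i^{(k_i)}=u_i\quad(i=1,\dots,m),\qquad \dot x_n=u_1^2+\dots+u_m^2,
\end{equation}
and every system with these indices that attains equality is locally equivalent to it.
\end{theorem}

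For two standard classes of problems, regularity at generic points follows from accessibility. In the sub-Riemannian case, part (a) below corresponds to the existence of ample geodesics \cite{ABR}. For one control compare \cite{DayZ}.

\begin{proposition}\label{p:generic}
Let $\varphi=g_0(t,x)+\sum_{i=1}^l w_i(u)g_i(t,x)$, where $g_1,\dots,g_l$ are pointwise independent. Suppose that $\partial_t+g_0,g_1,\dots,g_l$ are bracket generating on the $(t,x)$-space.
\begin{enumerate}
\item[(a)] If $l=m$, $w=u$ and $L_{uu}>0$, the regular points are open and dense in $\{H_u=0\}$.
\item[(b)] For the minimum-time problem with $l=m+1\ge3$, the time-regular points are open and dense among the Legendre points.
\end{enumerate}
\end{proposition}

Case (b) includes controls $w$ ranging over a sphere.

\begin{corollary}
Under the hypotheses of Proposition~\ref{p:generic}(a), with $n\ge2$ and on a connected domain, the number of linearly independent real-analytic generators is at most
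\[
2n+3+\binom m2\quad\text{if $m$ divides $n$},\qquad 2n+3+\binom{m-1}2\quad\text{otherwise}.
\]
The bound is attained for every pair $m\le n$.
\end{corollary}

\begin{proof}
Analytic generators are determined by their germs under one regular point. We have $\kappa=\binom m2$ if all indices are equal, and $\kappa\le\binom{m-1}2$ otherwise. For sharpness take $(P_0)$ with equal indices, or with the indices $n-m+1,1,\dots,1$. Its generators are polynomial (Example~\ref{x:flat}).
\end{proof}

\begin{remark}
The restrictions on the dimensions are needed. If $n=m=1$, every first integral satisfies \eqref{e:hess}, so $\nu=\infty$. For $m=n-1$, system \eqref{e:flatsys} describes the null curves of Minkowski space and admits the conformal algebra, of dimension $(n+2)(n+3)/2>N$. For $(n,m)=(3,1)$ it is the Hilbert--Cartan equation, with $14$ symmetries \cite{Cartan}. The Legendre and rank conditions are discussed in Example~\ref{x:hyp}.
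\end{remark}

\section{The Symmetries of a Jacobi Curve}\label{s:curve}

In this section $(V,\omega)$ is a nonzero symplectic space and $\Lambda(t)$, for $t$ near $t_0$, is a curve of Lagrangian subspaces. We assume that $B_t(a,b)=\omega(\dot a,b)$ is positive semidefinite, that the spaces $\Lambda^j(t)$ have constant dimensions, and that $\Lambda^j=V$ for large $j$. In particular, the spaces $\Lambda(t)$ span $V$ as $t$ runs over any interval.

These assumptions hold for the Jacobi curve at a regular point. If the ranks are constant but $\rho_n<n$, then $D=\Lambda^n(t)$ does not depend on $t$, and they hold for the \emph{reduced curve} $\Lambda(t)/D^\perp$ in $D/D^\perp$. Here $\perp$ refers to $\omega$.

Put $\Lambda^{-j}=(\Lambda^j)^\perp$ and $W_j=\Lambda^j/\Lambda^{j-1}$ for $j\in\mathbb Z$. Then $\omega$ pairs $W_j$ perfectly with $W_{1-j}$. Differentiation of sections induces linear maps $\partial:W_j\to W_{j+1}$ with $\omega(\partial a,b)=-\omega(a,\partial b)$. They are surjective for $j\ge0$ and hence, by duality, injective for $j\le0$. The kernel of $B_t$ is $\Lambda^{-1}$, so $W_0$ is a Euclidean space of dimension $m$. It carries the flag
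\begin{equation}\label{e:flag}
W_0\supset\partial W_{-1}\supset\partial^2W_{-2}\supset\cdots,
\end{equation}
whose successive quotients have dimensions $r_1,r_2,\dots$.

\begin{lemma}\label{l:iso}
(i) A section of $\Lambda$ with values in a fixed isotropic subspace is zero.

(ii) Let $A\in\operatorname{End}V$ be symmetric or skew with respect to $\omega$, and let it preserve every $\Lambda(t)$. If $A$ induces zero on $W_0(t_1)$ for one $t_1$, then $A=0$.
\end{lemma}

\begin{proof}
(i) For such a section $a$ we have $B_t(a,a)=\omega(\dot a,a)=0$. Since $B_t\ge0$, the vector $a$ lies in $\ker B_t$, that is, $\dot a\in\Lambda$. So $\dot a$ is a section of the same kind, and by induction all derivatives of $a$ lie in $\Lambda$. Differentiating $\omega(a^{(i)},b)=0$ for sections $b$ of $\Lambda$, we find that $a$ is orthogonal to every $\Lambda^j$.

(ii) The map $A$ preserves all $\Lambda^j$ and commutes with $\partial$. It thus induces zero on all $W_j(t_1)$, and is nilpotent. Suppose $A\ne0$, and let $A'$ be its last nonzero power. Then $A'^2=0$, so the image of $A'$ is isotropic. By (i), $A'$ kills every section of $\Lambda$. Hence $A'=0$, a contradiction.
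\end{proof}

Let $\fa$ be the set of $A\in\mathfrak{sp}(V)$ for which there is a function $\tau=\tau_A$ with
\[
\omega(Aa,b)=\tau(t)B_t(a,b)\qquad(a,b\in\Lambda(t),\ t\text{ near }t_0).
\]
We identify $A$ with the symmetric form $\omega(A\cdot,\cdot)$. The condition says that the operator $A-\tau\,d/dt$ preserves the sections of $\Lambda$. It then preserves the sections of all $\Lambda^j$. Taking commutators, we see that $\fa$ is a Lie algebra and that $A\mapsto-\tau_A\partial_t$ is a homomorphism. Let $\fk$ be its kernel.

If $\tau_A(t)=0$, then $A$ acts on the spaces $W_j(t)$. Differentiating $Aa-\tau\dot a$ at $t$, and using $B_t(a,b)=\omega(\partial a,b)$, we obtain
\begin{equation}\label{e:weights}
[A,\partial]=\dot\tau(t)\,\partial,\qquad A+\tfrac12\dot\tau(t)\ \text{ is skew on }W_0(t).
\end{equation}

\begin{lemma}\label{l:ode}
We have $\dim\fk\le\kappa$, and all the functions $\tau_A$ satisfy one nonsingular linear differential equation of order three. Hence $\dim\fa\le\kappa+3$.
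\end{lemma}

\begin{proof}
By \eqref{e:weights} and Lemma~\ref{l:iso}(ii), $\fk$ acts faithfully on $W_0$ by skew maps that preserve the flag \eqref{e:flag}. So it embeds in $\bigoplus\so(r_k)$.

Let $k$ be the largest index, so that $\Lambda^{-k}=0$, and let $b_i(t)$ be a frame of $\Lambda^{1-k}$. Then $\omega(b_i^{(p)},b_j)=0$ for $p\le2k-2$. The matrix
\[
\omega(b_i^{(2k-1)},b_j)=(-1)^{k-1}B_t(b_i^{(k-1)},b_j^{(k-1)})
\]
is definite, because $\partial^{k-1}:W_{1-k}\to W_0$ is injective. Therefore
\[
\Delta(s,t):=\det\omega(b_i(s),b_j(t))=\pm(s-t)^d e^{g(s,t)},
\]
with $d=(2k-1)r_k$ and $g$ smooth. For $A\in\fa$ write $Ab_i=\tau\dot b_i+\sum_jM_{ij}b_j$. As $A\in\mathfrak{sp}(V)$,
\[
d\,\frac{\tau(s)-\tau(t)}{s-t}+\tau(s)g_s+\tau(t)g_t
=(\tau(s)\partial_s+\tau(t)\partial_t)\log|\Delta|=-\tr M(s)-\tr M(t).
\]
Apply $\partial_s\partial_t$ and set $s=t$. With $p(t)=g_{st}(t,t)$ we get $\frac d6\tau'''+2p\tau'+p'\tau=0$.
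\end{proof}

We call the curve \emph{flat} if some $\tau_A$ has a simple zero at $t_0$. Let $e_0,e_\pm$ be a basis of $\sltwo$ with $[e_0,e_\pm]=\pm e_\pm$, and let $S_k$ be the irreducible module of dimension $2k$. Its weights are $\pm\frac12,\dots,\pm(k-\frac12)$.

\begin{lemma}\label{l:flat}
If the curve is not flat, then $\dim\fa/\fk\le1$. A flat curve is determined by its indices, up to a symplectic isomorphism and an increasing change of parameter taking $t_0$ to $0$. For a flat curve,
\[
V=\bigoplus_kS_k\otimes\R^{r_k},\qquad \Lambda(t)=\exp(te_+)\bigoplus_{\mu<0}V_\mu,\qquad \fa=\sltwo\oplus\fk,\quad \fk=\bigoplus_k\so(r_k),
\]
where the first sum is $\omega$-orthogonal and $V_\mu$ is the weight space of weight $\mu$.
\end{lemma}

\begin{proof}
The functions $\tau_A$ are determined by their $2$-jets at $t_0$. Suppose that they form a space of dimension at least two, and that none has a simple zero at $t_0$. Then one of them is nonzero at $t_0$ and another has a double zero. Their bracket has a simple zero, a contradiction.

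Now let the curve be flat. After rescaling $A$ and changing the parameter, we have $t_0=0$ and $\tau_A=t$. Then $\exp(sA)\Lambda(e^{-s}t)=\Lambda(t)$ for $s\ge0$. By \eqref{e:weights}, $A$ acts on $W_j(0)$ as $j-\frac12$ plus a restriction or a quotient of a skew map of $W_0$. The real parts of the eigenvalues therefore split the filtration:
\[
V=\bigoplus V_\mu,\qquad V_{j-1/2}\cong W_j(0),\qquad A=e_0+K .
\]
Here $e_0=\mu$ on $V_\mu$, and $K$ commutes with $e_0$ and generates a bounded group. Let $e_+$ be $\partial$, transported to $V$.

Take $j\le0$, $\mu=j-\frac12$, and a section $a$ of $\Lambda^j$ with $a(0)\in V_\mu$. The derivative $a^{(i)}(0)$ lies in $\Lambda^{j+i}(0)$ and has class $\partial^ia(0)$. Taylor's formula gives
\[
e^{-\mu s}\exp(se_0)\,a(e^{-s}t)\longrightarrow\exp(te_+)\,a(0)\qquad(s\to\infty).
\]
The left side lies in $\exp(-sK)\Lambda(t)$. Letting $s\to\infty$ along a sequence with $\exp(sK)\to1$ proves the formula for $\Lambda(t)$.

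Choose an orthonormal basis $b_1,\dots,b_m$ of $V_{-1/2}$ adapted to \eqref{e:flag}. The vectors $\partial^{1-p}b_i$, $1\le p\le k_i$, form a basis of $\Lambda(0)$; negative powers denote the unique preimages. We have $\omega(\partial^pb_i,\partial^{1-p}b_j)=(-1)^{p-1}\delta_{ij}$ for $1\le p\le k_j$. Hence the vectors $\partial^pb_i$, $1\le p\le k_i$, form the dual basis up to sign, and $\partial^{k_i+1}b_i=0$. So $(V,\omega,e_0,e_+)$ depends only on the indices, and each string is a copy of $S_k$.

The form $\omega$ is invariant under $e_0$ and $e_+$, hence under $\sltwo$. The curve is an arc of an $SL_2$-orbit and is fixed pointwise by $\prod O(r_k)$. Lemma~\ref{l:ode} shows that $\fa$ contains nothing else.
\end{proof}

The next lemma excludes symmetries of higher order.

\begin{lemma}\label{l:prol}
Let $\Gamma$ be a symmetric trilinear form on $V$ and let $v\in V^*$. Suppose that for each $w\in V$ the form
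\[
\omega(A_wa,b)=\Gamma(w,a,b)+\omega(w,a)v(b)+\omega(w,b)v(a)
\]
belongs to $\fa$.
\begin{enumerate}
\item[(i)] If $v=0$ and $\dim V\ge4$, then $\Gamma=0$.
\item[(ii)] If $\dim V\ge2m+2$ and $(\dim V,m)\ne(4,1)$, then $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $\ell(t)\in V$ by $\tau_{A_w}(t)=\omega(\ell(t),w)$. Then
\[
\Gamma(w,a,b)=\omega(\ell(t),w)\,B_t(a,b)\qquad(a,b\in\Lambda(t)).
\]
We claim that $\ell\in\Lambda$. If $m\ge2$, take $a\in\Lambda$ and choose $b\in\Lambda$ with $B_t(a,b)=0$ and $B_t(b,b)=1$. Then $\omega(\ell,a)=\Gamma(a,b,b)=\Gamma(b,a,b)=0$.

If $m=1$, choose a section $b$ of $\Lambda^{-1}$ such that $a=\dot b$ spans $W_0$. We have $\Gamma(V,\Lambda,\Lambda^{-1})=0$. Differentiating $\Gamma(a,a,b)=0$ gives $\Gamma(a,a,a)=0$. Thus $\Gamma(\Lambda,a,a)=0$, and the claim follows.

So $\Gamma(\ell,\ell,\ell)=0$. Differentiating, we get $0=\Gamma(\dot\ell,\ell,\ell)=-B_t(\ell,\ell)^2$, whence $\ell\in\Lambda^{-1}$ and $\dot\ell,\ddot\ell\in\Lambda^1$. By Lemma~\ref{l:ode}, every value of $\ell$ lies in the span of $\ell(t),\dot\ell(t),\ddot\ell(t)$, for each $t$. The values of $\ell$ are therefore mutually orthogonal, and $\ell=0$ by Lemma~\ref{l:iso}(i).

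Now let $w\in\Lambda(t)$. Then $A_w\in\fk$, and $A_w$ kills $\Lambda(t)$ because $\Gamma(V,\Lambda,\Lambda)=0$. So $A_w=0$ by Lemma~\ref{l:iso}(ii). Such vectors $w$ span $V$.

(ii) Write $v=\omega(\hat v,\cdot)$. The symmetry of $\Gamma$ gives
\begin{equation}\label{e:skew}
A_wa-A_aw=2\omega(w,a)\hat v+v(a)w-v(w)a .
\end{equation}
Take $0\ne a\in\Lambda^{-1}(t)$ and pair \eqref{e:skew} with $b\in\Lambda(t)$. Since $\omega(A_wa,b)=0$ for all $w$, we find
\begin{equation}\label{e:Aa}
A_ab=2v(b)a+v(a)b .
\end{equation}
So $A_a$ preserves $\Lambda(t)$, which means $\tau_{A_a}(t)=0$, and it acts on $W_0(t)$ as the scalar $v(a)$. There are three cases.

\emph{The curve is not flat.} Then $\dim\fa/\fk\le1$. Except at isolated values of $t$, the equality $\tau_{A_a}(t)=0$ forces $A_a\in\fk$. The scalar $v(a)$ is then skew, hence zero, and $A_a=0$ by Lemma~\ref{l:iso}(ii). By \eqref{e:Aa}, $v$ vanishes on $\Lambda(t)$. So $v=0$.

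\emph{The curve is flat and has two different indices.} Then $V=V'\oplus V''$, with nonzero, orthogonal, $\fa$-invariant summands. For any $a\in V'$ and $w\in V''$, \eqref{e:skew} gives $A_aw=-v(a)w$. The trace of $A_a$ on $V''$ is zero, so $v(a)=0$. Likewise $v$ vanishes on $V''$.

\emph{The curve is flat and all indices equal $k\ge2$.} By \eqref{e:weights}, $A_a$ acts on $W_{-j}$ as $(2j+1)v(a)$. Its trace on $\Lambda(t)$ is thus $mk^2v(a)$. By \eqref{e:Aa} the trace is also $(mk+2)v(a)$. Since $(k,m)\ne(2,1)$, we get $v(a)=0$. So $v$ vanishes on all $\Lambda^{-1}(t)$. These spaces span $V$, because $\partial:W_{-1}\to W_0$ is onto.
\end{proof}

\section{Proofs of the Main Results}

We need a unique continuation statement in two settings. In the first, the space is $V$, with coordinate $w$, and $Y_a=\partial_a$ for $a\in V$. In the second, the space is $V\times\R$, with coordinates $(w,z)$, and $Y_a=\partial_a-\frac12\omega(w,a)\partial_z$. We give weight one to $w$ and $Y_a$, and weight two to $z$ and $\partial_z$.

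\begin{lemma}\label{l:uc}
Let $Q_\iota$ be linear operators of order two in the $Y_a$, with smooth coefficients. Let $\hat Q_\iota$ be their second-order parts, with coefficients frozen at the origin. Suppose that no nonzero homogeneous polynomial of weight three is annihilated by all $\hat Q_\iota$. If $Q_\iota C=0$ for all $\iota$, and the derivatives of $C$ of weight at most two vanish at the origin, then $C=0$ near the origin.
\end{lemma}

\begin{proof}
The equations $Y_aQ_\iota C=0$ are linear relations among the derivatives of weight at most three. By hypothesis, their part of weight three is injective at the origin. Near the origin, finitely many of them therefore express the derivatives of weight three through those of lower weight. The derivatives of weight at most two then satisfy a homogeneous linear differential equation along each integral curve of each $Y_a$. Concatenations of such curves fill a neighbourhood of the origin.
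\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Let $\gamma$ be the extremal through $\lambda$, and let $V=T_\gamma\cS$. Substitute $\tau=-\tr C_{\psi\psi}/\tr\cH_{\psi\psi}$ in \eqref{e:hess}. For each $t$ this gives a linear system of order two for the function $C$ on $\cS$. By \eqref{e:B}, its frozen principal part says that the Hessian, restricted to $\Lambda(t)$, is a multiple of $B_t$. By Lemma~\ref{l:prol}(i), no nonzero cubic has this property for all $t$. So a Noether law is determined by its $2$-jet at $\gamma$.

Let $\fh\subset\fg$ consist of the laws with $dC(\gamma)=0$. Their Hessians lie in $\fa$, so the linear isotropy representation embeds $\fh$ in $\fa$. Since $\fg/\fh\subset V$,
\begin{equation}\label{e:count}
\nu\le2n+\dim\fh\le2n+\dim\fa\le N .\qedhere
\end{equation}
\end{proof}

Part (iii) is proved in Examples~\ref{x:flat}--\ref{x:sub}, which do not use part (ii).

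\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Let $\nu\ge N-1$. Then $\dim\fh\ge\kappa+2$, so the Jacobi curve is flat and $\fh$ has codimension at most one in $\fa=\sltwo\oplus\fk$. If $\fg/\fh\ne V$, then $\fh=\fa$ and $\fg/\fh$ is an $\sltwo$-invariant hyperplane. This is impossible, since all submodules of $V$ have even dimension. So $\fg$ is transitive on $\cS$.

\emph{Step 1: a symmetric pair.} The subalgebra $\fh\cap\sltwo$ has dimension at least two. It therefore contains a Borel subalgebra, and in it a conjugate of $e_0$. This element has integer eigenvalues on $\fh$, and eigenvalues in $\frac12+\mathbb Z$ on $\fg/\fh$. Its generalized eigenspaces give
\[
\fg=\fh\oplus V,\qquad[\fh,V]\subset V,\qquad[V,V]\subset\fh .
\]
Put $R(a,b)=[a,b]$ for $a,b\in V$. The tensor $R\in\bigwedge^2V^*\otimes\fa$ is annihilated by $\fh$. Being annihilated by a Borel subalgebra, it is $\sltwo$-invariant. The Jacobi identity reads
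\begin{equation}\label{e:bianchi}
R(a,b)c+R(b,c)a+R(c,a)b=0 .
\end{equation}
The space $R(V_\mu,V_{\mu'})$ lies in $\R e_\pm$ if $\mu+\mu'=\pm1$, lies in $\R e_0\oplus\fk$ if $\mu+\mu'=0$, and is zero otherwise. Define a skew form $\beta$ on $V_{1/2}\cong\R^m$ by $R(a,b)=\beta(a,b)e_+$.

\emph{Step 2: an $\sltwo$-invariant solution of \eqref{e:bianchi} with $\beta=0$ is zero.} For $\mu\ge\frac32$, $a\in V_\mu$ and $b\in V_{2-\mu}$, invariance gives
\begin{equation}\label{e:shift}
R(a,e_-b)=-R(e_-a,b),
\end{equation}
and $e_-V_{2-\mu}=V_{1-\mu}$. By induction, $R(V_\mu,V_{1-\mu})=0$ for all $\mu\ge\frac12$. The image of $R$ is thus a submodule of $\fa$ without weight one, so it lies in $\fk$.

For $a,b\in V_{1/2}$ and $c\in V_{-1/2}$, \eqref{e:bianchi} now gives $R(a,c)b=R(b,c)a$. The scalar product $\langle R(a,c)b,b'\rangle$ on $V_{1/2}$ is symmetric in $a,b$ and skew in $b,b'$, so it vanishes. As $\fk$ acts faithfully on $V_{1/2}$, we get $R(V_{1/2},V_{-1/2})=0$. Finally $R(e_+a,b)=-R(a,e_+b)$ for all $a,b$, and $V_\mu=e_+^{\mu-1/2}V_{1/2}$ for $\mu>0$. Hence $R=0$.

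\emph{Step 3: $\beta=0$ unless $n=m=2$.} Suppose first that all indices equal one, with $m=n\ge3$. The compact semisimple algebra $\so(m)$ has no subalgebra of codimension one, so it lies in $\fh$. It preserves no nonzero skew form on $\R^m$, so $\beta=0$.

Otherwise $V_{3/2}\ne0$. For $a\in V_{3/2}$, $b\in V_{1/2}$ and $c\in V_{-1/2}$, \eqref{e:bianchi} gives
\begin{equation}\label{e:rankone}
R(b,c)a=R(a,c)b\in\R\,e_+b .
\end{equation}
The element $R(b,c)$ acts on $V_{3/2}$ as a scalar plus a skew map, the scalar being $\frac32$ times its $e_0$-component. If $e_+b=0$, then \eqref{e:rankone} shows that $R(b,c)\in\fk$. Therefore $R(b,e_+c)=[e_+,R(b,c)]=0$ for all $c$, and $b\in\ker\beta$.

If $\dim V_{3/2}=1$, it follows that $\ker\beta$ has codimension at most one, so $\beta=0$. If $\dim V_{3/2}\ge2$, a scalar plus a skew map cannot have rank one, so both sides of \eqref{e:rankone} vanish. Choosing $e_+b\ne0$ we get $R(V_{3/2},V_{-1/2})=0$, and \eqref{e:shift} gives $e_-V_{3/2}\subset\ker\beta$. Since $V_{1/2}$ is the sum of $e_-V_{3/2}$ and the kernel of $e_+$ on $V_{1/2}$, again $\beta=0$.

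\emph{Step 4: identification.} A transitive local action is determined by the Lie algebra and its isotropy subalgebra. An invariant symplectic form and an invariant field of Jacobi curves are determined by their values at one point.

If $R=0$, then $V$ is a transitive abelian subalgebra and the curve is flat. The same holds for $(P_0)$ by Example~\ref{x:flat}. Lemmas~\ref{l:flat} and~\ref{l:equiv} give an equivalence with $(P_0)$.

If $R\ne0$, then $n=m=2$. By Example~\ref{x:chain}, problem $(P_1)$ has $\nu=N$ and a simple algebra. Step 1 applies to it. Its tensor $R_1$ has image $\fa$, because $[V,V]\oplus V$ is an ideal. Identify the two flat curves. Skew forms on $\R^2$ are proportional, so Step 2 shows that $R$ is a nonzero multiple of $R_1$. In particular $\fh=\fa$.

A reflection in $O(2)$ changes the sign of $\beta$, and a dilation of $V$ changes its size. Both fix the curve, and they multiply $\omega$ by a positive constant. Multiplying $L$ by a positive constant also multiplies $\omega$ by it, and leaves the algebra and the curves unchanged. Hence the data of $(P)$ are isomorphic to those of some $(P_\alpha)$, and Lemma~\ref{l:equiv} applies. In both cases $\nu=N$.
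\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
Here $L=0$, so $\cH$ is homogeneous of degree one in $\psi$ and $\theta$ descends to $\cS$. Time-regularity means that the spaces $\Lambda(t)$ span $\ker\theta$. By \eqref{e:det}, $f$ is a first integral that depends only on $(t,x)$. Its differential annihilates all $\Lambda(t)$, so $f_x$ is parallel to $\psi$ for an open set of $\psi$. Hence $f$ is constant. Modulo constants, Noether laws are thus homogeneous of degree one.

Choose coordinates in which $\theta=s\,(dz+\frac12\omega(w,dw))$ and $\gamma=\{s=1,w=0,z=0\}$. The pairs $(w,z)$ form a contact manifold $\Sigma$. Its contact plane $V$ at the origin has dimension $2n-2$ and carries the reduced Jacobi curve. Write $C=s\,\bar C(w,z)$.

The fields $\partial_{\psi_i}$ of the time-$t$ coordinates lie in $\ker\theta$, so they are combinations of the $Y_a$ and $\partial_s$. Thus \eqref{e:hess} is a system of order two in the $Y_a$ for $\bar C$. Its frozen principal part says that the form $Y_aY_b\bar C$ on $\Lambda(t)$ is a multiple of $B_t$. A polynomial of weight three can be written as $-2z\,v(w)+\frac16\Gamma(w,w,w)$. For $a,b\in\Lambda(t)$, the operator $Y_aY_b$ maps it to
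\[
\Gamma(w,a,b)+\omega(w,a)v(b)+\omega(w,b)v(a).
\]
By Lemma~\ref{l:prol}, parts (ii) and (i), no nonzero such polynomial is a solution. By Lemma~\ref{l:uc}, $\bar C$ is determined by its Taylor terms of weight at most two.

The terms of weight zero and one account for $2n-1$ dimensions. They vanish exactly on the isotropy algebra $\fh$ of the origin of $\Sigma$. On $\fh$, the term of weight two is a multiple of $z$ plus a quadratic form in $\fa$. Therefore
\[
\nu\le(2n-1)+1+\dim\fa\le2n+3+\kappa .
\]

Suppose that equality holds. Then the curve is flat, $\fg$ is transitive on $\Sigma$, and $\fh$ acts faithfully on $V$ as $\fa\oplus\R\,\mathrm{id}$. The element that acts as the identity on $V$ is central in $\fh$ and acts as $2$ on $T\Sigma/V$. Its eigenspaces $\fg_1\cong V$ and $\fg_2\cong\R$ span a simply transitive subalgebra. This is a Heisenberg algebra, since the invariant distribution given by $V$ is contact.

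So $\Sigma$ is locally the Heisenberg group, with a left-invariant field of flat curves. Any two such structures with the same indices are isomorphic. The isomorphism lifts to $\cS$ and preserves $\theta$, and Lemma~\ref{l:equiv} gives an equivalence. System \eqref{e:flatsys} attains equality by Example~\ref{x:flat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:generic}]
In case (a) every point of $\{H_u=0\}$ is a Legendre point. The ranks are locally constant on an open dense set, and we work there. Then $D=\Lambda^n(t)$ is a distribution on $\cS$. In time-$t$ coordinates, a one-form annihilating $D$ is $\chi=p(x,\psi)\cdot dx$ with $p\,\varphi_u=0$. For $a\in\Lambda(t)$ and any $b$,
\[
d\chi(a,b)=(\partial_ap)\cdot\delta x(b).
\]
So $d\chi$ vanishes on every $\Lambda(t)$. These spaces contain $D^\perp$ and span $D$. Hence $d\chi$ induces on $D/D^\perp$ a form $\omega(A\cdot,\cdot)$, where $A$ is $\omega$-symmetric and preserves each space of the reduced curve.

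Let $I_t$ be the bundle of those $\chi$ for which $p\cdot g_i=0$, $i=1,\dots,l$, at time $t$. The $g_i$ do not depend on $\psi$, so a section of $I_t$ also satisfies $(\partial_ap)\cdot g_i=0$. Thus $d\chi(\Lambda(t),\Lambda^1(t))=0$, and $A$ is zero on $W_0(t)$. By Lemma~\ref{l:iso}(ii), $d\chi|_D=0$.

In case (a), $I=I_t$ is the whole annihilator of $D$, and it is integrable by Frobenius' theorem.

In case (b), the annihilator of $D$ is $I_t\oplus\R\theta$, and $d\theta|_D$ has rank $2\rho_n\ge2m\ge4$. So $I=I_t$ is characterized by the condition $d\chi|_D=0$, and does not depend on $t$. For a section $\chi$ of $I$ write $d\chi\equiv\theta\wedge\zeta$ modulo $I$. Differentiating and restricting to $D$ gives $d\theta\wedge\zeta=0$ on $D$. Hence $\zeta|_D=0$, and $I$ is integrable in this case too.

If $I\ne0$, it has a first integral $g$ with $dg\ne0$. As a function on $\cO$, $g$ is independent of $\psi$, is annihilated by $g_1,\dots,g_l$, and is constant along extremals. It is then annihilated by $\partial_t+g_0$, contrary to the bracket generating condition. So $I=0$, which is the assertion.
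\end{proof}

\section{Illustrative Examples}

\begin{example}[the flat models]\label{x:flat}
For a linear-quadratic problem, $\cS=V$ is a vector space and all extremals have the same Jacobi curve. The translations and the elements of $\fa$ satisfy Theorem~\ref{t:char}(c). At a regular point with $n\ge2$, \eqref{e:count} then gives $\fg=\fa\ltimes V$.

Problem $(P_0)$ is invariant under $t\mapsto e^st$, $y_i\mapsto e^{(k_i-1/2)s}y_i$. The corresponding law is quadratic, with $\tau=t$. So the curve is flat and $\nu=N$. The generators are the prolongations of
\[
\tau(t)\,\partial_t+\sum_i\Big((k_i-\tfrac12)\dot\tau\,y_i+\sum_{k_j=k_i}a_{ij}y_j+p_i(t)\Big)\partial_{y_i},
\]
where $\deg\tau\le2$, $\deg p_i<2k_i$ and $a_{ij}=-a_{ji}$.

System \eqref{e:flatsys} is time-regular where $\psi_n<0$, with indices $k_i$ of sum $n-1$. The $2(n-1)+3+\kappa$ symmetries of $(P_0)$ act on it, with $x_n\mapsto x_n+F$. It also admits the translation of $x_n$ and the dilation $(y,x_n)\mapsto(e^sy,e^{2s}x_n)$. This gives $2n+3+\kappa$ laws.
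\end{example}

\begin{example}[$n=m=2$, the exceptional problem]\label{x:chain}
Consider $(P_1)$ near $t=1$, $x=0$, $u=0$, where it is regular and $N=8$. Put
\[
z=x_1+ix_2,\qquad w=t+\tfrac i2|z|^2,\qquad \vartheta=dt+x_1dx_2-x_2dx_1=dw-i\bar z\,dz .
\]
Then $L\,dt=|dz|^2/\vartheta$. This expression is invariant under the maps
\[
(z,w)\mapsto\big(z+a,\ w+i\bar az+b+\tfrac i2|a|^2\big),\qquad (z,w)\mapsto(cz,|c|^2w),
\]
with $a\in\mathbb C$, $b\in\R$, $c\in\mathbb C^*$. Under the inversion $z'=z/w$, $w'=-1/w$ we have $\vartheta'=\vartheta/|w|^2$ and $dz'=(\bar w\,dz-z\vartheta)/w^2$. Therefore
\[
\frac{|dz'|^2}{\vartheta'}=\frac{|dz|^2}{\vartheta}-2\operatorname{Re}\frac{\bar z\,dz}{w}+\frac{|z|^2}{|w|^2}\,\vartheta=\frac{|dz|^2}{\vartheta}-2\,d\arg w .
\]
Conjugating the three translations by the inversion gives three more symmetries. The eight generators span the projective algebra $\mathfrak{su}(2,1)$ of the sphere $\operatorname{Im}w=|z|^2/2$. By Theorem~\ref{t:main}(i) there are no others, and the same holds for every $(P_\alpha)$. This algebra is simple, so $(P_\alpha)$ is not equivalent to $(P_0)$.
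\end{example}

\begin{example}[the value $N-2$]\label{x:sub}
If all indices equal one and $n\ge2$, take $\dot x=u$ and $L=\sqrt{1+|u|^2}$. By Theorem~\ref{t:char} and Remark~\ref{r:point}, a symmetry is a vector field $Z$ on the Euclidean $(t,x)$-space. It satisfies $\langle\nabla_vZ,v\rangle=|v|\,df(v)$ for an open set of vectors $v$. Since $|v|$ is not a rational function, both sides vanish. So $\fg$ is the algebra of Killing fields, and $\nu=(n+1)(n+2)/2=N-2$.

If the largest index is $k\ge2$, add $\sum_{k_i=k}y_i^2$ to the Lagrangian of $(P_0)$. Then $\fk=\bigoplus\so(r_j)$, and time translation gives a further element $A\in\fa$. Its nonzero eigenvalues are the $2k$-th roots of $(-1)^{k+1}$, with equal multiplicities. So $A$ is not nilpotent, while $\tr A^2=0$.

Suppose that the curve is flat. As $A$ commutes with $\prod O(r_j)$, its component in $\fk$ vanishes, so $A\in\sltwo$. But then $\tr A^2=0$ makes $A$ nilpotent. Hence the curve is not flat, $\dim\fa=\kappa+1$, and $\nu=N-2$.
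\end{example}

\begin{example}[the role of the hypotheses]\label{x:hyp}
Controllability cannot be dropped. The system of \cite[Example 3.1]{Torres},
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_2x_2^2/2,
\]
preserves $x_3-x_2^3/6$. Every function of this quantity is a Noether law, so $\nu=\infty$.

Nor can the definiteness of $H_{uu}$ be weakened to nondegeneracy. Take $\dot y_1=u_1$, $\ddot y_2=u_2$ and $L=u_1u_2$, so that $n=3$, $m=2$ and $N=9$. The fields
\[
\tau\partial_t+\big((\dot\tau+a)y_1+by_2+p_1\big)\partial_{y_1}+\big((\dot\tau-a)y_2+p_2\big)\partial_{y_2},
\]
with $\tau,p_1,p_2$ polynomials in $t$ of degree at most two, satisfy \eqref{e:det} with
\[
f=\ddot\tau\,y_1\dot y_2+\tfrac b2\dot y_2^2+\dot p_1\dot y_2-\ddot p_1y_2+\ddot p_2y_1 .
\]
This gives eleven independent laws.
\end{example}

\end{document}
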